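# Sampling for Data Freshness with an Unknown Age Function: Sharp Universal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one sampler can serve all freshness metrics at once. Samples pass in continuous time through a single FIFO server whose i.i.d. service times have a known distribution with finite positive mean. Sampling times are independent of the source. Freshness is the time average of a non-negative, non-increasing function of the age of information, integrable near zero. Without a sampling rate constraint, the threshold sampler that keeps the server busy half of the time earns at least 1/2 of the optimal utility for every such function simultaneously. Uniform sampling at the same rate needs no acknowledgements and earns at least 1/4. In the worst case over service distributions, neither constant can be improved, even for binary Markov sources under the mutual information metric. Without acknowledgements, 1/4 cannot be improved even if the source is known. We also find both sharp constants under every average sampling rate constraint. If $K$ samplers are prepared in advance and there is no rate constraint, the worst-case relative loss is exactly $1/(K+1)$ for general age functions. It is $(1+o(1))(\ln K)^2/(4K^2)$ for the mutual information of finite-state Markov sources.

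## I. Introduction

A sample loses value as it ages, at a pace that depends on who reads it. The *age of information* $\Delta_t$ is the time since the newest delivered sample was generated [2]. Sun and Cyr [1] measured freshness by a monotone function $u(\Delta_t)$, such as the mutual information between the received samples and the current source value. They found the optimal sampler for a FIFO queue: wait until the previous sample is delivered and the age has reached a threshold. The threshold depends on $u$.

Often there is no single $u$ to design for. One stream may be read by a fast control loop and a slow monitor, or a sensor may be installed before its application is chosen. We therefore ask: *how much is lost by a sampler that is not told the age function?*

We answer this for non-negative utilities in the continuous-time model of [1], with signal-independent sampling and a known service distribution. Let $r\in(0,1]$ be the largest server load allowed by the sampling rate constraint, so that $r=1$ if there is no constraint. All sharpness claims refer to the worst service distribution. Our contributions are the following.

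- One threshold sampler earns at least $1/(1+r)$ of the optimum for every utility, even when the competitor knows the utility and all future service times. This is sharp, even if only the time scale of a bounded integrable utility is unknown.

- Uniform sampling at load $\min\{r,1/2\}$ earns at least $1-r$ of the optimum if $r\le 1/2$, and $1/(4r)$ otherwise. No schedule without acknowledgements (ACKs) has a better guarantee, even if it is designed for the utility. The converse covers all bursty and randomized schedules and rests on an entropy inequality for the queue length.

- The best menu of $K$ samplers guarantees exactly $K/(K+r)$ of the causal optimum. For finite-state Markov sources and $r=1$, the loss is almost quadratically smaller, and we find its leading constant.

- The zero-wait sampler has no positive guarantee. For non-negative age *penalties*, no sampler has a constant-factor guarantee.

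Section II reviews related work and Section III gives the model. Section IV states the results, Section V proves them, and Section VI concludes.

## II. Related Work

The benefit of waiting before sampling was identified in [3], [4]. The closest work is [1], which optimizes each monotone age function separately. It shows numerically that the optimum can far exceed both zero-wait sampling and uniform sampling at the maximum allowed rate. Our results show that the first gap is unbounded, while the second is at most a factor of four once the rate is capped at half the service rate. Lemma 4 below is a finite-horizon form of the Lagrangian argument of [1].

When generation times are given, last-generated-first-served scheduling can be optimal for all age functions at once [5]. When they are chosen, as here, exact simultaneous optimality fails. Age distributions are computed in [6]. In [7], periodic generation with deterministic service is shown to minimize the average age of FIFO queues with renewal input. That paper also uses service times that are usually tiny and occasionally huge, as our converses do. Unknown delay statistics are learned in [8], and unknown age costs are learned online in [9]. Our samplers receive no information about the utility and must serve all utilities together. We know of no earlier guarantees of this kind for the sampling problem.

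Several ideas come from elsewhere. The split $u\le\beta+(u-\beta)^+$ is standard for prophet inequalities. There, Samuel-Cahn's median rule [10] earns half of the prophet's value for all monotone utilities at once; see [11] for a recent study of this universality. A one-half guarantee for static pricing of a queue is proved in [12]. Menus of solutions serving a family of objectives are studied as portfolios in [13].

Our entropy inequality is in the spirit of Ross's conjecture that fluctuating arrival rates increase congestion [14], [15], which was examined numerically for the probability of delay in [16]. Entropy is a familiar Lyapunov function for Markov dynamics. Here it is used to bound the number of samples that find the server idle.

## III. Model, Metrics, and Formulation

### A. System Model

The service times $Y_1,Y_2,\ldots\ge0$ are i.i.d. with distribution function $F$ and mean $m\in(0,\infty)$. We write $Y,Y'$ for two independent copies. A *policy* $\pi$ is a random sequence of sampling times $0\le S_1\le S_2\le\cdots\le\infty$, independent of the source. With $D_0=0$, sample $i$ starts service at $B_i$, after waiting $Q_i$, and is delivered at $D_i$:

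$$B_i=\max\{S_i,D_{i-1}\},\qquad Q_i=B_i-S_i,\qquad D_i=B_i+Y_i .$$

The age is $\Delta_t=t-S_i$ for $D_i\le t<D_{i+1}$.

A policy is *causal* if each $S_i$ is a function of $Y_1,\ldots,Y_{i-1}$ and a random seed independent of the service times. This includes every policy driven by ACKs. It is *open-loop* if $(S_i)$ is independent of $(Y_i)$.

Let $N_T=\#\{i:S_i\le T\}$. A policy is *feasible* if $\limsup_{T\to\infty}\mathbb E[N_T]/T\le f_{\max}$, where $f_{\max}\in(0,\infty]$. Set

$$r=\min\{1,\,mf_{\max}\}.$$

### B. Freshness Metrics

Let $\mathcal U$ be the set of non-increasing functions $u:(0,\infty)\to[0,\infty)$ with $\int_0^1u<\infty$. Write $\|u\|=\int_0^\infty u$, and call $u$ *integrable* if $\|u\|<\infty$. Write $u_\nu(a)=u(\nu a)$ for the same utility running $\nu$ times faster.

For a stationary Markov source $X_t$, the mutual information between $X_t$ and the delivered samples is $u(\Delta_t)$, where $u(a)=I(X_0;X_a)$ [1, Lemma 1]. For the binary symmetric source, $u$ is bounded and integrable. For the Gauss–Markov source, it is unbounded and integrable.

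Let $\mathcal M$ be the set of these functions $u$ for stationary, time-homogeneous, finite-state chains.

**Lemma 1.** *(a) Every $u\in\mathcal M$ is convex. (b) For each $\ell>0$, the function $(\ell-a)^+$ is a uniform limit of positive multiples of members of $\mathcal M$.*

*Proof.* See Appendix A. Part (a) is known in discrete time as the concavity of the second law [17, Ch. 4, Problems]. ∎

### C. Formulation

With zero utility before the first delivery, define

$$J(\pi,u)=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^Tu(\Delta_t)\,dt .$$

Let $J^*(u)$ be its supremum over feasible causal policies. Let $J^{**}(u)\ge J^*(u)$ be its supremum over all feasible policies, including those that see future service times. For $\mathcal V\subseteq\mathcal U$, define

$$c_K(r,\mathcal V)=\inf_F\ \sup_{\pi^1,\ldots,\pi^K}\ \inf_{u\in\mathcal V:\,J^*(u)>0}\ \max_{k\le K}\frac{J(\pi^k,u)}{J^*(u)},$$

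where the $\pi^k$ are feasible and causal. Here and in all converse statements, the time unit is chosen so that $m=1$, and $f_{\max}$ is any value with $\min\{1,f_{\max}\}=r$.

Let $A(w)=\mathbb E(w-Y)^+=\int_0^wF$. For $0<\rho<1$, the *threshold policy* $\pi_\rho$ is

$$S_1=0,\qquad S_{i+1}=S_i+\max\{w,Y_i\},\qquad\text{where } A(w)=m\,\frac{1-\rho}{\rho}. \tag{1}$$

This $w>0$ is unique. The policy has sampling rate $\rho/m$, so it is feasible when $\rho\le r$.

## IV. Main Results: Universal Sampling Policies

### A. Sampling with Acknowledgements

**Theorem 1 (One Sampler for All Utilities).**

*(a) For every $F$ and $f_{\max}$, the policy $\pi_\rho$ with $\rho=r/(1+r)$ satisfies*

$$J(\pi_\rho,u)\ge\frac{J^{**}(u)}{1+r}\qquad\text{for all }u\in\mathcal U .$$

*(b) Fix $r$, $\delta>0$, and a bounded integrable $u\in\mathcal U$ with $u\not\equiv0$. There are $F$ and $\nu_1,\nu_2>0$ such that every feasible policy, causal or not, satisfies*

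$$\frac{J(\pi,u_\nu)}{J^*(u_\nu)}\le\frac1{1+r}+\delta\qquad\text{for some }\nu\in\{\nu_1,\nu_2\}.$$

For $r=1$, the threshold solves $\mathbb E\max\{w,Y\}=2m$. The age is then at most $w$ exactly half of the time, so the rule is to sample when the server is idle and the age has reached its own median. By part (b), two binary Markov sources with different flip rates already force the factor $1/2$.

### B. Sampling without Acknowledgements

Define

$$\theta=\min\{r,\tfrac12\},\qquad c_{\rm o}(r)=\frac{\theta(1-\theta)}r=\begin{cases}1-r,& r\le\frac12,\\[2pt] \dfrac1{4r},& r\ge\frac12.\end{cases}$$

**Theorem 2 (Uniform Sampling Has the Best Open-loop Guarantee).**

*(a) For every $F$ and $f_{\max}$, the uniform policy $S_i=(i-1)m/\theta$ is feasible and earns at least $c_{\rm o}(r)J^{**}(u)$ for all $u\in\mathcal U$.*

*(b) Fix $r$, $\delta>0$, and an integrable $u\in\mathcal U$ with $u\not\equiv0$. There are $F$ and $\nu>0$ such that every feasible open-loop policy satisfies*

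$$\frac{J(\pi,u_\nu)}{J^*(u_\nu)}\le c_{\rm o}(r)+\delta .$$

The policy in (a) uses only the mean service time. The policies in (b) may depend on both $F$ and $u_\nu$. Hence, for $r=1$, ACKs improve the optimal utility by a factor of at most four. This factor is approached by binary and by Gauss–Markov sources.

### C. Menus of Samplers

Suppose that $K$ policies are prepared in advance and the receiver selects one by sending $\lceil\log_2K\rceil$ bits.

**Theorem 3 (General Utilities).** *For all $K\ge1$ and $r\in(0,1]$,*

$$c_K(r,\mathcal U)=\frac K{K+r}.$$

*For every $F$, this guarantee is met by the threshold policies with $\rho_k=kr/(K+r)$, $k=1,\ldots,K$.*

**Theorem 4 (Markov Sources).** *Let $r=1$.*

*(a) For each $\eta\in(0,1)$ there is a list of at most $\frac{\ln(1/\eta)+6}{2\eta}+3$ values of $\rho$, depending only on $\eta$, with the following property. For every $F$ and every convex $u\in\mathcal U$, some listed $\rho$ satisfies $J(\pi_\rho,u)\ge(1-\eta^2)J^*(u)$.*

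*(b) As $K\to\infty$,*

$$1-c_K(1,\mathcal M)=(1+o(1))\,\frac{(\ln K)^2}{4K^2}.$$

Thus Markov sources are as hard as general utilities for one sampler, but they are much easier for a large menu.

### D. Where No Guarantee Exists

Let $P(\pi,a)=1-J(\pi,\mathbf 1_{(0,a]})$ be the fraction of time that the age exceeds the deadline $a$. This is the average of a non-negative, non-decreasing age penalty.

**Proposition 1.**

*(a) If $f_{\max}=\infty$ and $u\in\mathcal U$ is integrable and not identically zero, the zero-wait policy $S_1=0$, $S_{i+1}=D_i$ has $\inf_FJ(\pi,u)/J^*(u)=0$.*

*(b) For every $r$ and $M\ge\max\{4,1/r\}$ there is an $F$ with the following property. For every feasible policy $\pi$, there are $a\in\{M,M^2\}$ and a feasible threshold policy $\pi_\rho$ such that $P(\pi,a)\ge\frac M8P(\pi_\rho,a)$ and $P(\pi,a)>0$.*

### E. An Example

Let $f_{\max}=\infty$. For exponential service times with mean one, the threshold of Theorem 1 solves $w+e^{-w}=2$, so $w\approx1.84$. For service times equal to $1$ or $21$ with equal probability, as in [1], we get $w=22$. This policy is uniform sampling, which therefore earns $1/2$ of the optimum there.

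These policies are optimal in the worst case, and a particular $F$ may admit better ones. For constant service times, zero-wait is optimal for every $u$ [1, Corollary 2].

## V. Proofs of the Main Results

### A. Two Upper Bounds

Let $n_T=\#\{i:B_i\le T\}$, and let $I_T$ be the idle time of the server in $[0,T]$. The *load* of a policy is

$$\sigma=\liminf_{T\to\infty}m\,\mathbb E[n_T]/T .$$

Since $J$ is a lower limit, we may prove upper bounds on it along horizons for which $m\mathbb E[n_T]/T\to\sigma$.

We say that sample $i$ *earns* the integral of $u(\Delta_t)$ over $[D_i,D_{i+1})\cap[0,T]$. This is zero unless $i\le n_T$. On that interval the age rises at unit rate from $Q_i+Y_i$. The interval begins with an idle period of length $Z_i=(\min\{B_{i+1},T\}-D_i)^+$, and $\sum_iZ_i\le I_T$.

**Lemma 2.** *For every policy and every bounded measurable $g$,*

$$\mathbb E\sum_{i\le n_T}g(Y_i)=\mathbb E[n_T]\,\mathbb E[g(Y)]+o(T),\qquad \mathbb E[I_T]\le T-m\,\mathbb E[n_T]+o(T).$$

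*In particular, feasible policies have $\sigma\le r$.*

*Proof.* See Appendix B. ∎

For $\tau>0$, define the bounded non-increasing function $g_\tau(y)=\int_y^\infty(u(a)-u(\tau))^+da$. For every $y\ge0$,

$$\int_y^{\max\{\tau,y\}}u=u(\tau)(\tau-y)^++g_\tau(y). \tag{2}$$

**Lemma 3.** *For every $\tau>0$, $\ J^{**}(u)\le u(\tau)+\frac rm\mathbb E[g_\tau(Y)]$.*

*Proof.* Use $u\le u(\tau)+(u-u(\tau))^+$ on each interval $[D_i,D_{i+1})$. This gives

$$\int_0^Tu(\Delta_t)\,dt\le u(\tau)T+\sum_{i\le n_T}g_\tau(Y_i).$$

Now apply Lemma 2. ∎

Put $\phi(s)=\mathbb E\,u(s+Y)$ and $R_0=\mathbb E\int_Y^{Y+Y'}u<\infty$. With $w$ as in (1), define

$$V(\rho)=\frac\rho m\,\mathbb E\int_Y^{\max\{w,Y\}+Y'}u=\frac\rho m\Big[R_0+\int_0^wF(s)\phi(s)\,ds\Big]. \tag{3}$$

Under $\pi_\rho$, the utilities of successive intervals $[D_i,D_{i+1})$ form a stationary ergodic sequence with mean $mV(\rho)/\rho$. Also $D_n/n\to m/\rho$ almost surely. The ergodic theorem and Fatou's lemma give

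$$J(\pi_\rho,u)\ge V(\rho). \tag{4}$$

**Lemma 4.** *A causal policy with load $\sigma$ satisfies, for every $\rho\in(0,1)$,*

$$J(\pi,u)\le\max\Big\{\frac\sigma\rho,\ \frac{1-\sigma}{1-\rho}\Big\}V(\rho).$$

*Proof.* Let $\beta=\phi(w)$ and $\alpha=R_0+\int_0^wF(\phi-\beta)$. Both are non-negative. By (1) and (3),

$$V(\rho)=\rho\,\alpha/m+(1-\rho)\beta .$$

Sample $i$ earns at most

$$\mathbf 1\{B_i\le T\}\Big[\int_{Y_i}^{Y_i+Y_{i+1}}u+\int_{Y_i}^{Y_i+Z_i}u(s+Y_{i+1})\,ds\Big].$$

By causality, $(B_i,Y_i,Z_i)$ is independent of $Y_{i+1}$. In expectation, the second integrand can therefore be replaced by $\phi(s)\le\beta+(\phi(s)-\beta)^+$.

Also, $B_i$ is independent of $(Y_i,Y_{i+1})$, and $\mathbb E\int_Y^\infty(\phi-\beta)^+=\int_0^wF(\phi-\beta)$. So sample $i$ earns at most $\alpha\Pr[B_i\le T]+\beta\,\mathbb E[Z_i]$ in expectation. Summing over $i$ and using Lemma 2 gives

$$J(\pi,u)\le\sigma\,\alpha/m+(1-\sigma)\beta .$$

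Compare this with $V(\rho)$ term by term. ∎

### B. Achievability in Theorems 1–3

*Theorem 1(a).* Drop $Y'$ from the upper limit in (3), and use (1) and (2). With $\rho=r/(1+r)$,

$$V(\rho)\ge(1-\rho)u(w)+\frac\rho m\mathbb E[g_w(Y)]=\frac1{1+r}\Big(u(w)+\frac rm\mathbb E[g_w(Y)]\Big).$$

Lemma 3 and (4) finish the proof. ∎

*Theorem 2(a).* Let $\tau=m/\theta$. The server is idle for a time $(\tau-Q_i-Y_i)^+$ during $[S_i,S_{i+1})$. It is busy for at most $Y_1+\cdots+Y_n$ during $[0,n\tau)$. Hence

$$\sum_{i\le n}\mathbb E(\tau-Q_i-Y_i)^+\ge n\tau(1-\theta). \tag{5}$$

We have $(\tau-Q_i-Y_i)^+\le\tau\mathbf 1\{Q_{i+1}=0\}$ and $Q_1=0$. So (5) also gives $\sum_{i\le n}\Pr[Q_i=0]\ge n(1-\theta)$.

By (2), the utility collected during $[S_i,S_{i+1})$ is at least

$$u(\tau)(\tau-Q_i-Y_i)^++\mathbf 1\{Q_i=0\}\,g_\tau(Y_i).$$

Since $Q_i$ is independent of $Y_i$ and $\theta\le r$,

$$J\ge(1-\theta)u(\tau)+\frac{\theta(1-\theta)}m\mathbb E[g_\tau(Y)]\ge c_{\rm o}(r)\Big(u(\tau)+\frac rm\mathbb E[g_\tau(Y)]\Big).$$

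Apply Lemma 3. ∎

*Theorem 3, lower bound.* A feasible causal policy has $\sigma\in[(k-1)r/K,\ kr/K]$ for some $k$. Then both $\sigma/\rho_k$ and $(1-\sigma)/(1-\rho_k)$ are at most $(K+r)/K$. Apply Lemma 4 and (4). ∎

### C. A Server with Rare Outages

All converses use the following distribution $F_\epsilon$, which has mean one. The service time is zero with probability $1-\epsilon$. Otherwise it is exponential with mean $1/\epsilon$.

For integrable $u$, let $v(x)=\int_0^xu$ and

$$W_u(\sigma)=\sigma\,v\Big(\frac{1-\sigma}\sigma\Big),\qquad W_u(0)=0 .$$

**Lemma 5.** *Under $F_\epsilon$, every policy with load $\sigma$ and every threshold policy satisfy*

$$J(\pi,u)\le W_u(\sigma)+\epsilon\|u\|,\qquad J(\pi_\rho,u)\ge(1-\epsilon)W_u(\rho).$$

*Proof.* Sample $i$ earns at most $v(Z_i)$ while the server is idle. It earns at most $\|u\|\mathbf 1\{Y_{i+1}>0,\ i+1\le n_T\}$ while the next sample is served. By concavity, $v(Z_i)\le v(x)+u(x)(Z_i-x)$ for every $x>0$. Summing over $i\le n_T$ and applying Lemma 2 gives

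$$J(\pi,u)\le\sigma\big(v(x)-xu(x)\big)+(1-\sigma)u(x)+\epsilon\|u\| .$$

Take $x=(1-\sigma)/\sigma$, or the corresponding limit if $\sigma\in\{0,1\}$.

For the second bound, (3) gives $V(\rho)\ge\rho(1-\epsilon)v(w)$, and $w\ge A(w)=(1-\rho)/\rho$. ∎

*Theorem 1(b).* For every $\sigma$ and $\nu$,

$$W_{u_\nu}(\sigma)\le(1-\sigma)u(0^+),\qquad W_{u_\nu}(\sigma)\le\sigma\|u_\nu\| .$$

For fixed $\rho\in(0,1)$, these bounds are attained in the limit:

$$\lim_{\nu\to0}W_{u_\nu}(\rho)=(1-\rho)u(0^+),\qquad\lim_{\nu\to\infty}\frac{W_{u_\nu}(\rho)}{\|u_\nu\|}=\rho. \tag{6}$$

Bound $J^*(u_{\nu_1})$ from below using $\pi_\gamma$, and $J^*(u_{\nu_2})$ using $\pi_{r-\gamma}$. Choose $\gamma$ small, then $\nu_1$ small and $\nu_2$ large, and finally $\epsilon$ small. Lemma 5 then gives, for all feasible policies,

$$\frac{J(\pi,u_{\nu_1})}{J^*(u_{\nu_1})}\le1-\sigma+\delta,\qquad\frac{J(\pi,u_{\nu_2})}{J^*(u_{\nu_2})}\le\frac\sigma r+\delta .$$

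Finally, $\min\{1-\sigma,\sigma/r\}\le1/(1+r)$. ∎

*Theorem 3, upper bound.* Fix $c\in(K/(K+r),1)$ and $\gamma>0$ with $K(1/c-1)<r-2\gamma$. For $s\in[\gamma,r-\gamma]$, let $u=\mathbf 1_{(0,(1-s)/s]}$. Then

$$\frac{W_u(\sigma)}{W_u(s)}=\min\Big\{\frac\sigma s,\ \frac{1-\sigma}{1-s}\Big\},\qquad\frac{\|u\|}{W_u(s)}=\frac1s .$$

For a given $\sigma$, the minimum is at least $c$ only on an interval of values $s$ of length $1/c-1$. So for any $K$ policies, some $s\in[\gamma,r-\gamma]$ lies outside all $K$ intervals.

For that $s$, compare each policy with $\pi_s$ using Lemma 5. Every ratio $J(\pi^k,u)/J^*(u)$ is at most $(c+\epsilon/\gamma)/(1-\epsilon)$. Let $\epsilon\to0$, and then let $c\downarrow K/(K+r)$. ∎

*Proposition 1.* The zero-wait policy has $\sigma=1$. By Lemma 5, it earns at most $\epsilon\|u\|$, while $J^*(u)\ge(1-\epsilon)W_u(1/2)$. This proves (a).

For (b), take $\epsilon=M^{-4}$ and $a\in\{M,M^2\}$. Lemma 5 gives

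$$P(\pi,a)\ge\max\{1-\sigma a,\ \sigma\}-\epsilon a,\qquad P(\pi_{1/(1+a)},a)\le\frac1{1+a}+\epsilon\le\frac2a .$$

If $\sigma\le1/(2M)$, then $P(\pi,M)\ge1/4$. Otherwise $P(\pi,M^2)\ge1/(4M)$. ∎

### D. An Entropy Inequality and the Proof of Theorem 2(b)

A fast source benefits only from samples that find the server idle. An open-loop sampler might hope to produce more of these by pausing to let the queue drain and then sending a burst. The next lemma limits what any such schedule can gain.

**Lemma 6.** *Let $0<2\epsilon\le\theta\le\frac12$, and let the service distribution be $F_\epsilon$. For deterministic sampling times $s_1\le\cdots\le s_n<\infty$, put $e_i=\Pr[Q_i=0]$. Then*

$$\sum_{i=1}^ne_i\le\Big(1-2\theta+\frac{3\epsilon}\theta\Big)n+\theta^2s_n+1+\mathbb E[Q_n]+\frac{\ln(n+1)}\epsilon. \tag{7}$$

*Moreover, $\mathbb E[Q_n]\le\sqrt{2n}/\epsilon$ whenever $e_n\ge\epsilon$.*

*Proof.* Let $L(t)$ be the number of samples in the system that have positive service time. At $s_i$, it jumps from a value $L_i$ to $L_i+\xi_i$, where $\xi_i$ is Bernoulli$(\epsilon)$ and independent of $L_i$. Simultaneous samples are taken in index order. Between samples, $L$ decreases by one at rate $\epsilon$ while it is positive. Also, $Q_i=0$ exactly when $L_i=0$.

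We follow the entropy $H$ of the distribution of $L$, in nats. It starts at zero and is at most $\ln(n+1)$ after the $n$-th sample.

*At a sampling time,* independence gives

$$H(L_i+\xi_i)-H(L_i)=I(\xi_i;L_i+\xi_i)=H(\xi_i)-H(\xi_i\mid L_i+\xi_i).$$

Conditional entropy is at most the logarithmic loss of any predictor. Assign to $\{\xi_i=1\}$ probability $0$ if $L_i+\xi_i=0$, and probability $\epsilon/\theta$ otherwise. This yields

$$H(\xi_i\mid L_i+\xi_i)\le\epsilon\ln\frac\theta\epsilon+(1-\epsilon)(1-e_i)\ln\frac1{1-\epsilon/\theta}.$$

Now use $-\ln(1-\epsilon)\ge\epsilon$ and

$$-\ln(1-\epsilon/\theta)\le\frac{\epsilon}{\theta-\epsilon}\le\frac\epsilon\theta+\frac{2\epsilon^2}{\theta^2}.$$

We obtain

$$H(L_i+\xi_i)-H(L_i)\ge\epsilon\Big[\ln\frac1\theta+1-\frac{1-e_i}\theta-\frac{3\epsilon}{\theta^2}\Big]. \tag{8}$$

*Between sampling times,* write $p_k=\Pr[L(t)=k]$ and $b=b(t)=1-p_0$. After $i$ samples, $p_0,\ldots,p_i$ are positive and all other $p_k$ vanish, so $H$ is differentiable. Probability flows from $k+1$ to $k$ at rate $\epsilon p_{k+1}$. The log-sum inequality and $b\ln(b/\theta)\ge b-\theta$ give

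$$\frac{dH}{dt}=\epsilon\sum_{k<i}p_{k+1}\ln\frac{p_{k+1}}{p_k}\ge\epsilon\,b\ln b\ge\epsilon\big[(1+\ln\theta)b-\theta\big]. \tag{9}$$

The integral of $b$ over $[0,s_n]$ is the expected work completed by time $s_n$. It equals $n-d$, where $d=1+\mathbb E[Q_n]$. Sum (8), integrate (9), and divide by $\epsilon$:

$$\frac{\ln(n+1)}\epsilon\ge\frac1\theta\sum_{i\le n}e_i+n\Big(2-\frac1\theta-\frac{3\epsilon}{\theta^2}\Big)-(1+\ln\theta)d-\theta s_n .$$

Multiplying by $\theta$ and using $\theta\le1$ and $\theta(1+\ln\theta)\le1$ gives (7).

For the last claim, note that

$$Q_n=\max_{j\le n}\Big(\sum_{i=j}^{n-1}Y_i-(s_n-s_j)\Big)$$

is 1-Lipschitz in each $Y_i$. By the Efron–Stein inequality [18, Theorem 3.1], such a function of independent variables has variance at most the sum of their variances. Therefore

$$e_n(\mathbb E Q_n)^2\le\operatorname{Var}Q_n\le n\,\mathbb E[Y^2]=2n/\epsilon. \qquad∎$$

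*Theorem 2(b).* Take $\theta=\min\{r,1/2\}$ and $\epsilon\le\theta/2$. Consider a feasible open-loop policy and condition on its sampling times. Let $\mathcal I=\{i\le2T:s_i\le T\}$.

If $\mathcal I$ is nonempty, let $n$ be its largest element with $e_n\ge\epsilon$. It exists because $e_1=1$. The later elements contribute at most $2\epsilon T$ to $\sum_{\mathcal I}e_i$. Since $n\le\min\{N_T,2T\}$, Lemma 6 gives

$$\sum_{i\in\mathcal I}e_i\le(1-2\theta)N_T+\theta^2T+\frac{8\epsilon}\theta T+o(T). \tag{10}$$

The error term is uniform over schedules, and the first term is absent when $\theta=1/2$.

Sample $i$ earns at most $\int_{Q_i}^\infty u$. Given $Q_i>0$, the waiting time is a sum of one or more exponential variables of rate $\epsilon$. So the expected earning is at most $e_i\|u\|+\kappa_\epsilon$, where

$$\kappa_\epsilon=\int_0^\infty(1-e^{-\epsilon a})u(a)\,da .$$

Samples with $i>2T$ earn in expectation at most $\|u\|\sum_{i>2T}\Pr[Y_1+\cdots+Y_i\le i/2]$ in total. This tends to zero by the Chernoff bound.

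Average (10) over the schedule. If $\theta<1/2$, then $f_{\max}=\theta$. In both cases,

$$J(\pi,u)\le\Big(\theta(1-\theta)+\frac{8\epsilon}\theta\Big)\|u\|+2\kappa_\epsilon. \tag{11}$$

By dominated convergence, $\kappa_\epsilon\to0$ as $\epsilon\to0$.

The second limit in (6) needs only integrability. So we can fix a small $\gamma$ and a large $\nu$ for which $W_{u_\nu}(r-\gamma)/\|u_\nu\|$ is as close to $r$ as we wish. Apply (11) to $u_\nu$, use $J^*(u_\nu)\ge(1-\epsilon)W_{u_\nu}(r-\gamma)$, and take $\epsilon$ small. ∎

### E. Proof of Theorem 4

*Part (a).* Lemma 4 gives $J^*(u)\le V^*:=\sup_{0<\rho<1}V(\rho)$. To see this, take $\rho=\sigma$, or let $\rho\to\sigma$ if $\sigma\in\{0,1\}$. We may assume $V^*>0$.

Substitute $x=(1-\rho)/\rho=A(w)/m$ in (3). Then $V(\rho)$ becomes

$$\widehat V(x)=\frac{R_0/m+\int_0^x\psi}{1+x},\qquad\psi(x)=\phi\big(A^{-1}(mx)\big).$$

The function $A^{-1}$ is concave and increasing on $(0,\infty)$, while $\phi$ is convex and non-increasing. Hence $\psi$ is convex, non-increasing and non-negative.

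Extend $\widehat V$ continuously to $[0,\infty]$, let $z$ be a maximizer, and put $\operatorname{loss}(x)=1-\widehat V(x)/V^*$. We claim that for $0<x<\infty$,

$$\operatorname{loss}(x)\le x-z\ \ \text{ if }x\ge z,\qquad\operatorname{loss}(x)\le\frac{(1-x/z)^2}{1+x}\ \ \text{ if }0<z\le\infty. \tag{12}$$

The first bound holds because $(1+x)\widehat V(x)$ is non-decreasing. If $z=\infty$, then $\psi\ge\psi(\infty)=V^*$, which gives the second.

Suppose $0<z<\infty$. Then $\widehat V'(z)=0$ gives $\psi(z)=V^*$. The convex function $\chi=\psi-V^*$ therefore satisfies

$$\chi(z)=0,\qquad\int_0^z\chi=V^*-R_0/m\le V^* .$$

Put $\lambda=1-x/z<1$. For either sign of $\lambda$, convexity gives $\lambda\chi(z-\lambda t)\le\lambda^2\chi(z-t)$ for $0<t<z$. Hence

$$(1+x)\big(V^*-\widehat V(x)\big)=\int_x^z\chi=\lambda\int_0^z\chi(z-\lambda t)\,dt\le\lambda^2V^*,$$

which proves (12).

The menu consists of three groups of values of $x$.

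1. Take $x=j\eta^2$ for $1\le j\le\lceil1/\eta\rceil$. If $0\le z\le\eta$, one of these lies in $[z,z+\eta^2]$.

2. Take $x=\eta(1+\eta)q^j$ for $0\le j<\lceil\ln(1/\eta)/(2\eta)\rceil$, where $q=\frac{1+\eta}{1-\eta}\ge e^{2\eta}$. If $\eta\le z\le1$, one of these has $|1-x/z|\le\eta$.

3. Take $x=(j\eta/2)^{-2}$ for $1\le j\le\lceil2/\eta\rceil$. If $1\le z\le\infty$, one of these has $0\le x^{-1/2}-z^{-1/2}\le\eta/2$. For it, $(1-x/z)^2/x\le4(x^{-1/2}-z^{-1/2})^2\le\eta^2$.

In each case (12) gives $\operatorname{loss}(x)\le\eta^2$. Counting the points and using (4) proves (a).

*Part (b).* Fix $\gamma\in(0,1/2)$. For large $K$, the menu of part (a) with $\eta=(1+\gamma)\ln K/(2K)$ has at most $K$ members. By Lemma 1(a),

$$1-c_K(1,\mathcal M)\le(1+\gamma)^2\frac{(\ln K)^2}{4K^2}.$$

For the converse, let $\eta=(1-\gamma)\ln K/(2K)$. For $z\in[2\eta,\gamma]$, take $u(a)=(\ell-a)^+$ with $\ell=z+z^2/2$. In the variable $x=(1-\sigma)/\sigma\in[0,\infty]$, the function $W_u$ becomes $\widehat W(x)=v(x)/(1+x)$. Direct calculation gives

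$$\widehat W(x)=\frac{z^2}2\Big[1-\frac{(1-x/z)^2}{1+x}\Big],\qquad0\le x\le\ell .$$

The function $\widehat W$ increases up to $z$ and decreases afterwards. Both points $z(1\pm\eta)$ are at most $\ell\le2\gamma$. Therefore

$$|1-x/z|\ge\eta\quad\Longrightarrow\quad\widehat W(x)\le\frac{z^2}2\Big(1-\frac{\eta^2}{1+2\gamma}\Big). \tag{13}$$

Take any $K$ policies under $F_\epsilon$, with corresponding values $x_1,\ldots,x_K$. The set of $\ln z$ for which some $|1-x_k/z|<\eta$ has length at most

$$K\ln\frac{1+\eta}{1-\eta}=(1-\gamma+o(1))\ln K .$$

The available range of $\ln z$ has length $\ln(\gamma/(2\eta))=(1-o(1))\ln K$. So for large $K$, some $z$ makes (13) apply to all $K$ policies. Since $\|u\|=\ell^2/2\le z^2$, Lemma 5 gives

$$\max_k\frac{J(\pi^k,u)}{J^*(u)}\le\frac{1-\eta^2/(1+2\gamma)+2\epsilon}{1-\epsilon}.$$

This ratio is unchanged when $u$ is multiplied by a positive constant. Also $|J(\pi,u)-J(\pi,\tilde u)|\le\sup|u-\tilde u|$ for every policy. By Lemma 1(b), the same bound therefore holds for the infimum of the ratio over $\mathcal M$.

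Letting $\epsilon\to0$ gives $1-c_K(1,\mathcal M)\ge\eta^2/(1+2\gamma)$ for large $K$. Since $\gamma$ is arbitrary, (b) follows. ∎

## VI. Conclusion

For a single FIFO server with i.i.d. service times and non-negative age utilities, a signal-independent sampler needs no knowledge of the utility to earn a constant share of the optimum. Without a rate constraint, running the server half of the time secures one half with acknowledgements and one quarter without them. Both shares are the best possible in the worst case. We also determined how the guarantees improve under a rate constraint and with a menu of samplers. The best universal guarantee for a given service distribution, and the corresponding constants in discrete time and in multi-hop networks, are not determined here.

## Appendix A: Proof of Lemma 1

(a) For $h>0$, the chain rule, the Markov property and stationarity give

$$u(a)-u(a+h)=I(X_0;X_a\mid X_{a+h})=I(X_{-a};X_0\mid X_h).$$

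For $a'>a$, the variables $X_{-a'},X_{-a},X_0$ form a Markov chain given $X_h$. By data processing, the right side is non-increasing in $a$. So $u$ is midpoint convex. Being monotone, it is convex.

(b) Let $X_t=(C_t,M_t)$. The clock $C_t\in\{0,\ldots,k-1\}$ advances by one modulo $k$ at rate $k/\ell$. Whenever it returns to zero, the symbol $M_t$ is redrawn uniformly from an alphabet of size $q$. Start the chain from the uniform distribution, which is stationary.

Let $G$ indicate that no redraw occurs in $(0,a]$. Then $I(X_0;X_a\mid C_0,C_a,G)=\Pr[G=1]\ln q$. Conditioning on a variable changes mutual information by at most the entropy of that variable. Hence, uniformly in $a$,

$$\Big|\frac{I(X_0;X_a)}{\ln q}-\Pr[G=1]\Big|\le\frac{\ln(2k^2)}{\ln q}.$$

Moreover, $\Pr[G=1]=\mathbb E(1-\Gamma/k)^+$, where $\Gamma$ is Poisson with mean $ka/\ell$. As $k\to\infty$, this tends to $(1-a/\ell)^+$. The convergence is uniform, because the functions are monotone with values in $[0,1]$ and the limit is continuous and eventually zero. Choose $k$ large, then $q$ large, and multiply by $\ell$. ∎

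## Appendix B: Proof of Lemma 2

For bounded $g$ and $\delta>0$, define

$$M_\delta=\sup_{k\ge0}\Big(\Big|\sum_{i\le k}\big(g(Y_i)-\mathbb E g(Y)\big)\Big|-\delta k\Big).$$

Hoeffding's inequality and a union bound over $k$ show that $M_\delta$ has an exponential tail, and hence a finite mean. However $n_T$ depends on the service times,

$$\Big|\sum_{i\le n_T}g(Y_i)-n_T\,\mathbb E g(Y)\Big|\le\delta n_T+M_\delta. \tag{14}$$

Of the samples that start service by time $T$, all but possibly the last are delivered by time $T$. So for every $C>0$,

$$T-I_T\ge\sum_{i\le n_T}\min\{Y_i,C\}-C. \tag{15}$$

Apply (14) to $g(y)=\min\{y,C\}$ with $\delta<\mathbb E g(Y)$. Together with (15), this gives $\mathbb E[n_T]=O(T)$.

Taking expectations in (14) and letting $\delta\to0$ now proves the first assertion. Applying that assertion to (15) and letting $C\to\infty$ proves the second. Finally, $I_T\ge0$ and $n_T\le N_T$ give $\sigma\le r$. ∎
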